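\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Sharp viscosity thresholds for uniqueness]{Sharp viscosity thresholds for uniqueness in variational data assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study 4D-Var for the equation $y_t+f(y)_x=\nu y_{xx}+r(y)$ on an interval, with Dirichlet conditions, an $H^1_0$ prior of variance $\sigma^2$, and finitely many observations up to time $t_N$, taken against weights of bounded variation. For data, prior mean, $\sigma$ and $t_N$ in a bounded set, we prove that the global minimizer is unique when $\sigma^2(t_N+t_N^4/\nu)$ is below a constant independent of $\nu$. For short windows this is sharp for every non-affine flux, every admissible reaction term and every weight with an interior jump: once $\sigma^2t_N^4/\nu$ is large, suitable bounded data and prior means produce two global minimizers. Finally, for Burgers' equation observed through its first Fourier coefficient, small $\sigma$ gives uniqueness uniformly in $\nu$, but on a fixed short window any nonzero mean flow lowers the threshold for $\sigma$ to order $\sqrt\nu$.
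\end{abstract}

\maketitle

\section{Introduction}
The 4D-Var method recovers the initial state of an evolution equation by balancing the misfit to observations against the distance to a prior guess. Let $y(t)$ be the solution with initial value $u$ in a Hilbert space $V$, let $H$ be a linear observation operator, and let $z_1,\dots,z_N\in\mathbb R^q$ be data collected at times $0<t_1<\dots<t_N$. One minimizes
\begin{align}
J(u)=\frac12\sum_{i=1}^N|Hy(t_i)-z_i|^2+\frac1{2\sigma^2}\|u-u_0\|_V^2,
\label{cost}
\end{align}
where $u_0$ is the prior mean and the observational covariance has been absorbed into $H$ and the $z_i$. When the equation is nonlinear, the minimizer may fail to be unique.

For Burgers' equation with observations continuous in time, White \cite{W93} proved uniqueness on short windows, and Cox \cite{C12} proved uniqueness within bounded sets on long ones. A discretized problem was studied numerically in \cite{AAR10}. Our starting point is \cite{C13}, where Cox treats (\ref{cost}) for a family of quasilinear equations with unit viscosity. He proves that the minimizer is unique if $t_N<T_0$, and also if $\sigma<\sigma_0$, with thresholds uniform over bounded sets of data and prior means. He also constructs critical points of large Morse index for certain reaction-diffusion equations, using large data.

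Two distinct global minimizers were obtained by Pighin \cite{P20} for semilinear elliptic control problems. Christof and Hafemeyer \cite{CH20} showed that this happens, for some data and prior mean, whenever the forward map is weakly continuous and not affine. Their theorem does not bound the data or the prior mean, so it places no limit on $T_0$ or $\sigma_0$.

The size of these thresholds matters most when the viscosity $\nu$ is small, as it is in fluid applications. Restoring $\nu$ in the estimates of \cite{C13} leads to a condition of the form
\begin{align}
\sigma^2\sqrt{t_N/\nu}\;e^{Ct_N/\nu}\le c.
\label{old}
\end{align}
This gives $T_0$ of order $\nu$, and $\sigma_0$ exponentially small in $1/\nu$. At $\nu=0$ there is a first-order sensitivity calculus for solutions with shocks \cite{BP02,U02}, but we know of no earlier result that determines how the uniqueness thresholds behave as $\nu\to0$.

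The aim of this paper is to determine that behavior. For observations such as cell averages, and for every equation in the family with a non-affine flux, we show that $T_0$ has order $\nu^{1/4}$ and that, on a fixed short window, $\sigma_0$ has order $\nu^{1/2}$.

Both the upper and the lower bounds come from comparing the second variation with the variance of the foot of a noisy backward characteristic. The identity (\ref{fdr}) for this variance is known: it is the fluctuation--dissipation relation of Drivas and Eyink \cite{DE17}, and is related to the adjoint method of Evans \cite{E10}. That backward characteristics stay random at a Burgers shock as $\nu\to0$ was shown in \cite{ED15}. What we add is the exact worst-case order of the variance over a ball in $H^1_0$, with general flux, reaction and boundary layers, and its consequences for $J$.

\subsection{Some notation and conventions}
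We write $\|\cdot\|_p$ for the norm of $L^p(0,1)$, and take $V=H^1_0(0,1)$ with $\|u\|_V=\|u_x\|_2$. Thus $|u(x)-u(s)|\le\|u\|_V|x-s|^{1/2}$. The primitive of $v$ is $\hat v(x)=\int_0^xv$. For a probability measure $\mu$ we put
\begin{align}
\Var_\mu(g)=\frac12\iint|g(s)-g(s')|^2\,d\mu(s)\,d\mu(s'),
\label{var}
\end{align}
and write $\Var\mu$ when $g(s)=s$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\nu$.

\section{Statement of results}
We consider
\begin{align}
y_t+f(y)_x=\nu y_{xx}+r(y),\qquad y(0,t)=y(1,t)=0,\qquad y(\cdot,0)=u,
\label{evol}
\end{align}
with $0<\nu\le1$. As in \cite{C13}, the functions $f$ and $r$ are of class $C^2$, and blow-up is excluded by requiring $1/(1+|r|)$ to have infinite integral over each half-line. We assume throughout that
\[
Hy=\int_0^1h(x)y(x)\,dx,\qquad h:[0,1]\to\mathbb R^q\text{ of bounded variation}.
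\]
This is more restrictive than the assumption $h\in L^2$ of \cite{C13}, but it includes Fourier coefficients and averages over subintervals.

Our first result replaces (\ref{old}) by a polynomial condition.

\begin{theorem}\label{thm:unique}
For each $M\ge1$ there is $c>0$, depending only on $f$, $r$, $h$, $N$ and $M$, with the following property. If $\sigma$, $t_N$, $\|u_0\|_V$ and all $|z_i|$ are at most $M$, and
\begin{align}
\sigma^2\Big(t_N+\frac{t_N^4}{\nu}\Big)\le c,
\label{new}
\end{align}
then $J$ has exactly one global minimizer. If $f$ is affine, $\sigma^2t_N\le c$ suffices.
\end{theorem}

The main result is the matching lower bound. It does not rely on large data: the prior mean and the observations can be as close as we like to those of a prescribed true solution.

\begin{theorem}\label{thm:non}
Suppose that $h$ has a jump at $x_0\in(0,1)$, and that $u_*\in V$ satisfies $f''(u_*(x_0))\ne0$. Let $y_*$ solve (\ref{evol}) with initial value $u_*$. For all $\eps>0$, $M\ge1$ and $N$ there are $\tau_0,K>0$, independent of $\nu$, $\sigma$ and the $t_i$, such that whenever
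\[
t_N\le\tau_0,\qquad\sigma\le M,\qquad\sigma^2t_N^4\ge K\nu,
\]
there are a prior mean and data with
\[
\|u_0-u_*\|_V\le\eps,\qquad|z_i-Hy_*(t_i)|\le\eps\quad(1\le i\le N),
\]
for which $J$ has at least two global minimizers.
\end{theorem}

Such a $u_*$ exists exactly when $f$ is not affine. Suppose this is so, that $h$ has an interior jump, and that $M$ is large enough. Let $T_0$ and $\sigma_0$ be the best thresholds that guarantee uniqueness for all $\|u_0\|_V\le M$ and $|z_i|\le M$. The two theorems show that, as $\nu\to0$,
\[
T_0\asymp\frac{\nu^{1/4}}{\sigma^{1/2}}\quad\text{for fixed }\sigma\le M,
\qquad
\sigma_0\asymp\frac{\nu^{1/2}}{t_N^2}\quad\text{for fixed }t_N\le\tau_0.
\]
Like the thresholds in \cite{C13}, these are worst-case quantities. The prior mean and data in Theorem \ref{thm:non} depend on $\nu$, $\sigma$ and the $t_i$.

The fourth power has a heuristic explanation. A bounded set in $V$ allows a drop of height $t$ over a length $t^2$, which steepens into a shock by time $t$. A characteristic traced backward from the shock can end on either side of the drop. Its foot then has variance $t^4$, and the second variation is this variance divided by $\nu$.

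One might expect smooth weights to remove the dependence on $\nu$. Our last result shows that this is true for Burgers' equation, and is destroyed by a term that is linear in $y$.

\begin{theorem}\label{thm:smooth}
Let $f(y)=\beta y+y^2/2$, $r=0$ and $h(x)=\sin\pi x$.
\begin{enumerate}
\item[(i)] If $\beta=0$, Theorem \ref{thm:unique} holds with $\sigma^2t_N\le c$ in place of (\ref{new}).
\item[(ii)] If $0<|\beta|t_N\le1/4$, there is $K$, depending only on $\beta$ and the observation times, such that whenever $K\nu\le\sigma^2\le1$, some prior mean and data with $\|u_0\|_V\le K$ and $|z_i|\le K$ give $J$ at least two global minimizers.
\end{enumerate}
\end{theorem}

On the line, $\beta$ could be removed by passing to a moving frame, so (ii) is a boundary effect. The example is built from the state $-2\beta$, which is joined to the boundary value $0$ by a standing shock.

\section{The variational framework}
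Rescaling time turns (\ref{evol}) into the equation of \cite{C13}, with $f/\nu$ and $r/\nu$ in place of $f$ and $r$. By \cite[Section 4]{C13}, each $u\in V$ gives a unique global solution, which is continuous up to $t=0$ and classical for $t>0$. The implicit function theorem, applied to Duhamel's formula, shows that $u\mapsto y\in C([0,1]\times[0,T])$ is of class $C^2$. As in \cite[Section 3]{C13}, the variations $\eta=Dy(u)v$ and $\omega=D^2y(u)(v,v)$ are the weak solutions, with Dirichlet conditions, of
\begin{align}
\eta_t+[f'(y)\eta]_x&=\nu\eta_{xx}+r'(y)\eta,&\eta(0)&=v,\label{eta}\\
\omega_t+[f'(y)\omega+f''(y)\eta^2]_x&=\nu\omega_{xx}+r'(y)\omega+r''(y)\eta^2,&\omega(0)&=0.\label{omega}
\end{align}
Writing $G(u)=(Hy(t_i))_{i=1}^N$ and $z=(z_i)_{i=1}^N$, we have
\begin{align}
D^2J(u)(v,v)=\frac{\|v\|_V^2}{\sigma^2}+|DG(u)v|^2+\sum_{i=1}^N(Hy(t_i)-z_i)\cdot H\omega(t_i).
\label{hess}
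\end{align}
We will see from (\ref{lip}) that $G$ is weakly sequentially continuous. Hence $J$ is weakly lower semicontinuous and attains its minimum.

Cox uses the absence of $u_0$ from (\ref{hess}) to place a critical point where the Hessian is indefinite. We use it to produce two global minimizers. The next lemma is a quantitative form of the classical argument for the convexity of Chebyshev sets (see \cite{K61}, and \cite{CH20} for its use in optimal control).

\begin{lemma}\label{lem:two}
Let $0<\eps\le1$, and let $G$ be $L$-Lipschitz on the closed unit ball about $u\in V$. Suppose that, for some $v\in V$, the second variation at $u$ satisfies
\begin{align}
\eps|H\omega(t_N)|>(\sigma^{-2}+L^2)\|v\|_V^2.
\label{criterion}
\end{align}
Then $J$ has at least two global minimizers for some $z$ and $u_0$ with
\[
|z-G(u)|=\eps,\qquad\|u_0-u\|_V\le\frac\eps2\big(1+\sigma^2(1+L)^2\big).
\]
\end{lemma}

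\begin{proof}
Take $z_i=Hy(t_i)$ for $i<N$, and $z_N=Hy(t_N)+\eps H\omega(t_N)/|H\omega(t_N)|$. Then (\ref{hess}) is negative, so $u$ does not minimize $J$ for any prior mean.

If $u_0=u+p$, minimizing $J(u+w)$ is equivalent to minimizing
\[
E_p(w)=\frac{\sigma^2}2|G(u+w)-z|^2+\frac12\|w\|_V^2-\langle p,w\rangle_V.
\]
The function $\psi(p)=\min E_p$ is an infimum of continuous affine functions, so it is weakly upper semicontinuous. We have $\psi(0)\ge0$, while the choice $w=\eps p/\|p\|_V$ gives
\[
\psi(p)\le\frac{\eps^2}2\big(1+\sigma^2(1+L)^2\big)-\eps\|p\|_V.
\]
Thus $\psi$ attains its maximum at some $p$ obeying the stated bound.

Suppose that $E_p$ has only one minimizer $w$. Let $w_n$ minimize $E_{p-w/n}$. The sequence $(w_n)$ is bounded, and
\[
\psi(p)\ge\psi(p-w/n)=E_p(w_n)+\frac1n\langle w,w_n\rangle_V\ge\psi(p)+\frac1n\langle w,w_n\rangle_V.
\]
It follows that $\langle w,w_n\rangle_V\le0$, and that $(w_n)$ is a minimizing sequence for $E_p$. By uniqueness it converges weakly to $w$, so $w=0$. Then $u$ minimizes $J$, a contradiction.
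\end{proof}

\section{Analytic preliminaries}
In this section $\|u\|_V\le A$, with $A\ge1$, and all times lie in $[0,T]$. Constants may depend on $A$, $T$, $f$, $r$, $h$ and $N$. We start with standard bounds (compare \cite{BLN79}).

\begin{lemma}\label{lem:bv}
There is $B$, independent of $\nu$, such that $\|y(t)\|_\infty\le B$ and $\|y_x(t)\|_1\le B$.
\end{lemma}

\begin{proof}
The solutions of $\psi_\pm'=\pm(1+|r(\psi_\pm)|)$, $\psi_\pm(0)=\pm A$, exist for all time, and $\psi_-\le y\le\psi_+$ by comparison. Next, $w=y_x$ solves $w_t=(\nu w_x-f'(y)w)_x+r'(y)w$, and the flux $\nu w_x-f'(y)w=y_t-r(y)$ equals $-r(0)$ at both endpoints. Multiplying by a smooth approximation of the sign of $w$ gives $\frac d{dt}\|w\|_1\le C\|w\|_1+2|r(0)|$. Gronwall's inequality completes the proof.
\end{proof}

Let $F_k$ and $R_k$ be the maxima of $|f^{(k)}|$ and $|r^{(k)}|$ on $[-B-1,B+1]$, and set
\[
a=f'(y),\qquad\cL=\partial_t+a\,\partial_x-\nu\,\partial_x^2.
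\]
We use freely the comparison principle for weak solutions of linear parabolic equations with bounded coefficients. It shows that the solution of $\cL\Phi=0$ with Neumann conditions and continuous initial value $g$ has the form
\[
\Phi(x,t)=\int g\,d\mu_{x,t},
\]
where $\mu_{x,t}$ is a probability measure on $[0,1]$. This measure is the law of the foot of the noisy characteristic, although no stochastic calculus will be needed.

For $v\in L^2$, put $W(x,t)=\int\hat v\,d\mu_{x,t}$ and $\zeta_v=W_x$. Then $\zeta_v$ solves $\zeta_t+(a\zeta)_x=\nu\zeta_{xx}$ with Dirichlet conditions and initial value $v$. In particular, $W$ is nondecreasing in $x$ if $v\ge0$. For $v\in V$, comparison with (\ref{eta}) gives
\begin{align}
|\eta|\le e^{R_1t}\zeta_{|v|},\qquad\text{and}\qquad\eta\ge e^{-R_1t}\zeta_v\ \text{ if }v\ge0.
\label{etazeta}
\end{align}
Since $\int_0^1\zeta_{|v|}\,dx\le\|v\|_1$ and $h$ is bounded,
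\begin{align}
|DG(u)v|\le C\|v\|_1.
\label{lip}
\end{align}
So $G$ is Lipschitz on balls of $V$, uniformly in $\nu$. It is also weakly sequentially continuous, because $V$ embeds compactly in $L^1$.

Now define
\[
P_v(x,t)=\frac1{2\nu}\Var_{\mu_{x,t}}(\hat v)=\frac1{2\nu}\Big(\int\hat v^2\,d\mu_{x,t}-W^2\Big).
\]
From $\cL(W^2)=-2\nu W_x^2$ we obtain
\begin{align}
\cL P_v=\zeta_v^2,\qquad P_v(\cdot,0)=0,
\label{fdr}
\end{align}
with Neumann conditions. This function controls the second variation.

\begin{lemma}\label{lem:omega}
Let $v\in V$ and $P=P_{|v|}$, and let $P^*$ be the supremum of $P$ on $[0,1]\times[0,\tau]$. On this rectangle $\omega=\Omega_x$, where $\Omega=\Omega_1+\Omega_2$ and
\[
\cL\Omega_1=-f''(y)\eta^2,\qquad|\Omega_1|\le CP,\qquad|\Omega_2|\le C\Big(\tau P^*+\int_0^1P(x,\tau)\,dx\Big).
\]
\end{lemma}

\begin{proof}
Define $\Omega_1$ and $\Omega_2$ by
\[
\cL\Omega_1=-f''(y)\eta^2,\qquad\cL\Omega_2=\int_0^x\big(r'(y)\omega+r''(y)\eta^2\big)\,d\xi,
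\]
with Neumann conditions and zero initial values. By (\ref{omega}), $\Omega_x-\omega$ solves the equation for $\zeta$ with zero data, and so vanishes. The bound on $\Omega_1$ follows by comparison from (\ref{etazeta}) and (\ref{fdr}).

By Lemma \ref{lem:bv}, both $a$ and $r'(y)$ have bounded total variation in $x$. Integration by parts therefore gives
\[
\Big|\int_0^1aP_x\,dx\Big|\le CP^*,\qquad\Big|\int_0^xr'(y)\Omega_\xi\,d\xi\Big|\le C\|\Omega(t)\|_\infty.
\]
The first inequality and (\ref{fdr}) show that
\[
\int_0^\tau\|\zeta_{|v|}\|_2^2\,dt\le\int_0^1P(x,\tau)\,dx+C\tau P^*.
\]
The second, with the maximum principle, shows that
\[
\|\Omega_2(t)\|_\infty\le C\int_0^t\big(P^*+\|\Omega_2\|_\infty+\|\zeta_{|v|}\|_2^2\big)\,dt'.
\]
The bound on $\Omega_2$ now follows from Gronwall's inequality.
\end{proof}

We pass from $\Omega$ to the observations by the formula
\begin{align}
H\omega=h(1^-)\Omega(1)-h(0^+)\Omega(0)-\int_{(0,1)}\Omega\,dh.
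\label{parts}
\end{align}
The last lemma of this section allows us to work locally in $x$.

\begin{lemma}\label{lem:local}
Let $\nu\le\tau$, $t\le\tau$ and $x_1\in[0,1]$.
\begin{enumerate}
\item[(i)] We have $\int\cosh((s-x_1)/\tau)\,d\mu_{x_1,t}(s)\le C$.
\item[(ii)] Let $\tilde\cL=\partial_t+\tilde a\partial_x-\nu\partial_x^2$ with $|\tilde a|\le F_1$, let $I=[x_1-d,x_1+d]\subset[0,1]$, and let $m\ge0$. If $\tilde\cL\Phi\le m$ on $I\times(0,\tau]$ and $\Phi(\cdot,0)\le0$ on $I$, then
\[
\Phi(x_1,t)\le mt+Ce^{-d/\tau}\sup_{I\times[0,\tau]}|\Phi|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $E=e^{(F_1+1)t/\tau}\cosh((x-x_1)/\tau)$ is a supersolution for $\cL$ and $\tilde\cL$, with nonnegative outward derivative at $0$ and $1$. This gives (i). For (ii), compare $\Phi$ with $mt+E\sup|\Phi|/\cosh(d/\tau)$.
\end{proof}

\section{The uniqueness theorem}
The essential estimate is the following. It requires no convexity of $f$, and holds up to the boundary.

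\begin{prop}\label{prop:var}
If $\|u\|_V\le A$ and $0<\tau\le T$, then
\[
\Var\mu_{x_1,\tau}\le C(\nu\tau+\tau^4)\qquad\text{for all }x_1\in[0,1].
\]
\end{prop}

\begin{proof}
Suppose first that $x_1=s+\tau f'(u(s))$ for some $s\in[0,1]$. Set
\[
\gamma(t)=s+tf'(u(s)),\qquad\ell=K(\tau^2+\sqrt{\nu\tau}),\qquad\rho=\sqrt{\ell^2+(x-\gamma(t))^2},
\]
and, for $0\le t<\tau$,
\[
m_0(t)=\frac A{\sqrt\ell}\sqrt{\frac\tau{\tau-t}},\qquad
\lambda(t)=3F_2m_0(t)+\frac\nu{\ell^2}+\frac{R_0}{\sqrt\ell},\qquad
\Lambda(t)=\int_0^t\lambda.
\]
Then $\Lambda(\tau)\le(6F_2A+R_0)K^{-1/2}+K^{-2}$, and we fix $K$ so that $\Lambda(\tau)\le1$. The function $m=m_0e^\Lambda$ satisfies $m_0\le m\le3m_0$ and $m'>\lambda m$. We claim that $w=y-u(s)$ obeys
\begin{align}
|w|<m\rho\qquad\text{on }[0,1]\times[0,\tau).
\label{cone}
\end{align}

At $t=0$ we have $|w|\le A|x-s|^{1/2}<A\sqrt\rho\le m_0\rho$. At an endpoint $x\in\{0,1\}$, the function $|x-\gamma(t)|$ is affine on $[0,\tau]$, because $\gamma$ stays in $[0,1]$. Hence $\rho>(1-t/\tau)|x-s|$ there, and
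\[
|w|=|u(s)|\le A|x-s|^{1/2}<A\sqrt{\frac{\tau\rho}{\tau-t}}\le m_0\rho.
\]
If (\ref{cone}) fails, there is therefore a first time $t>0$ and an interior point at which $\pm w=m\rho$. At that point $\cL(m\rho\mp w)\le0$. On the other hand, $|a-\gamma'|\le F_2|w|\le3F_2m_0\rho$ there. Since $|\rho_x|\le1$ and $\rho_{xx}\le1/\ell$,
\[
\cL\rho=(a-\gamma')\rho_x-\nu\rho_{xx}\ge-\Big(3F_2m_0+\frac\nu{\ell^2}\Big)\rho.
\]
Using $\cL w=r(y)$ and $m\rho\ge\sqrt\ell$, we find $\cL(m\rho\mp w)>R_0m\rho/\sqrt\ell-R_0\ge0$. This contradiction proves (\ref{cone}).

It follows from (\ref{cone}) that
\[
\cL(\rho^2)=2(x-\gamma)(a-\gamma')-2\nu\ge-2\lambda\rho^2.
\]
Thus $e^{2\Lambda}\rho^2$ is a supersolution, with nonnegative outward derivative at both endpoints. Comparing, and letting $(x,t)\to(x_1,\tau)$, we obtain
\begin{align}
\int(\xi-s)^2\,d\mu_{x_1,\tau}(\xi)\le e^2\ell^2,
\label{moment}
\end{align}
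which implies the required bound.

It remains to treat points not reached by such a characteristic. We may assume $F_1\tau\le1$, since the variance is at most $1$. After reflection we may also assume $f'(0)\ge0$. By the intermediate value theorem, every point of $[x_2,1]$ is reached, where $x_2=\tau f'(0)$, and $x_2$ is reached from $s=0$. The function $x\mapsto\int\xi^2\,d\mu_{x,\tau}$ is nondecreasing. So (\ref{moment}) at $x_2$, with $s=0$, also bounds the variance at every $x_1<x_2$.
\end{proof}

By (\ref{var}), the proposition gives
\begin{align}
P_{|v|}(x,t)\le C\Big(t+\frac{t^4}\nu\Big)\|v\|_\infty^2.
\label{Pbound}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Comparison with $J(u_0)$ shows that every global minimizer lies in the ball $\|u-u_0\|_V\le\sigma|G(u_0)-z|$. By Lemma \ref{lem:bv}, the radius of this ball and the residuals $|Hy(t_i)-z_i|$ on it are bounded in terms of $f$, $r$, $h$, $N$ and $M$. Lemma \ref{lem:omega}, (\ref{parts}) and (\ref{Pbound}) give $|H\omega(t_i)|\le C(t_N+t_N^4/\nu)\|v\|_V^2$ on the ball. Hence
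\[
D^2J(u)(v,v)\ge\Big[\frac1{\sigma^2}-C\Big(t_N+\frac{t_N^4}\nu\Big)\Big]\|v\|_V^2.
\]
If $c$ is small, (\ref{new}) makes $J$ strictly convex on the ball, so the minimizer is unique.

If $f$ is affine, then $a$ is constant and $\zeta_{|v|}\le\|v\|_\infty$. Equation (\ref{fdr}) then gives $P_{|v|}\le t\|v\|_\infty^2$, which we use in place of (\ref{Pbound}).
\end{proof}

\section{The non-uniqueness theorem}
We now show that the order $\tau^4$ in Proposition \ref{prop:var} is attained exactly at the jump of $h$, by an arbitrarily small perturbation of $u_*$.

\begin{prop}\label{prop:lower}
Let $h$, $x_0$ and $u_*$ be as in Theorem \ref{thm:non}, and let $0<\eps\le1$. There are $v\in V$, $c>0$ and $\tau_0\in(0,1]$ such that, whenever $\tau\le\tau_0$ and $\nu\le\tau^3$, some $u$ with $\|u-u_*\|_V\le\eps$ satisfies
\[
|H\omega(\tau)|\ge c\,\tau^4/\nu.
\]
\end{prop}

\begin{proof}
Put $y_0=u_*(x_0)$ and $\kappa=f''(y_0)$. Replacing $y$ by $-y$ if necessary, we assume $\kappa>0$. Write $I_d=[x_0-d,x_0+d]$. Constants below are independent of $\nu$ and $\tau$, and $\tau$ is taken small without further comment.

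\emph{Step 1: the initial value.}
Choose $d>0$ with $I_{2d}\subset(0,1)$, and $\tilde u\in V$ with $\|\tilde u-u_*\|_V\le\eps/2$ and $\tilde u=y_0$ on $I_{2d}$. Choose $\chi\in V$ with $0\le\chi\le1$ and $\chi=1$ on $I_{2d}$. Let $S(\xi)=\max\{-1,\min\{\xi,1\}\}$ and
\[
\theta=\frac{\kappa\eps^2}{128},\qquad\alpha=\theta\tau,\qquad\ell=\frac{\kappa\alpha\tau}4.
\]
For $b\in I_d$ define
\[
u^b(x)=\tilde u(x)-\alpha\chi(x)\,S\Big(\frac{x-b}\ell\Big).
\]
Since $\|u^b-\tilde u\|_V\le\alpha\|\chi\|_V+\alpha\sqrt{2/\ell}=\alpha\|\chi\|_V+\eps/4$, we have $\|u^b-u_*\|_V\le\eps$.

For fixed $\nu$ and $\tau$, the drift $a$ depends continuously on $b$ in the uniform norm. Hence so does the mean of $\mu_{x_0,\tau}$. By Lemma \ref{lem:local}(i), this mean lies in $I_{C\tau}\subset I_d$. The intermediate value theorem gives $b\in I_{C\tau}$ with
\begin{align}
\int s\,d\mu_{x_0,\tau}(s)=b.
\label{mean}
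\end{align}
We take $u=u^b$ for this $b$. Applying Lemma \ref{lem:local}(ii) to $\pm(y-y_0)-\alpha$, with $m=R_0$, gives
\begin{align}
|y-y_0|\le C\tau\qquad\text{on }Q=I_d\times[0,\tau].
\label{near}
\end{align}
All states used on $Q$ below are within $C\tau$ of $y_0$, where $f''\ge\kappa/2$.

\emph{Step 2: a potential.}
Set
\[
\bar y(t)=y_0+tr(y_0),\qquad\gamma(t)=b+\int_0^tf'(\bar y),\qquad g(x,t)=\int_{\gamma(t)}^x\big(r(y)-r(y_0)\big)\,d\xi,
\]
noting that $\gamma(t)\in I_d$. Define
\[
U(x,t)=\int_b^x(u-y_0)\,d\xi+\int_0^t\big(\nu y_x-f(y)+f(\bar y)+g\big)\,dt'.
\]
Then
\begin{align}
U_x=y-\bar y,\qquad U_t+f(y)-f(\bar y)-\nu U_{xx}=g.
\label{HJ}
\end{align}
Both $U_x$ and $\int_0^1U\,dx$ are bounded, the latter because $\int_0^1y_x\,dx=0$. So $|U|\le C$. On $I_d$ we have
\begin{align}
-\alpha|x-b|\le U(x,0)\le\frac{\alpha\ell}2-\alpha|x-b|.
\label{U0}
\end{align}

Let $a_\pm$ be the mean value of $f'$ between $y$ and $\bar y\pm\alpha$, and let $\cL_\pm$ be $\cL$ with $a$ replaced by $a_\pm$. By (\ref{near}), there is $C_0$ such that on $Q$
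\[
|a-\gamma'|\le C_0\tau,\qquad|a_\pm-\gamma'|\le C_0\tau,\qquad|g|\le C_0\tau|x-\gamma|.
\]
To absorb $g$, put
\[
\rho=\sqrt{4(C_0+1)^2\tau^4+(x-\gamma)^2},\qquad\Psi=2C_0\tau^2e^{t/\tau}\rho.
\]
Since $\nu\le\tau^3$, we have $\cL\rho\ge-(C_0+1)\tau\ge-\rho/(2\tau)$, and likewise for $\cL_\pm$. Therefore
\begin{align}
\cL\Psi\ge|g|,\qquad\cL_\pm\Psi\ge|g|\qquad\text{on }Q.
\label{corrector}
\end{align}
Writing $D=|x_0-\gamma(\tau)|$, we also have $\Psi(x_0,\tau)\le C\tau^2(\tau^2+D)$.

\emph{Step 3: the variance at $x_0$.}
We bound $U(x_0,\tau)$ from both sides. By (\ref{HJ}) and the convexity of $f$ near $y_0$,
\[
\cL U=g+f(\bar y)-f(y)-f'(y)(\bar y-y)\ge g\qquad\text{on }Q.
\]
Let $Y(x,t)=\int|s-b|\,d\mu_{x,t}(s)$, so that $\cL Y=0$. By (\ref{U0}) and (\ref{corrector}), Lemma \ref{lem:local}(ii) applies to $-U-\alpha Y-\Psi$ with $m=0$. It gives
\begin{align}
U(x_0,\tau)\ge-\alpha Y(x_0,\tau)-C\tau^2(\tau^2+D).
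\label{Ulow}
\end{align}

For the upper bound, let
\[
Z_\pm=\frac{\alpha\ell}2\pm\alpha(x-\gamma(t))-\frac{\kappa\alpha^2t}4.
\]
Taylor's theorem gives $\partial_tZ_\pm+f(\bar y\pm\alpha)-f(\bar y)\ge0$. Subtracting this from (\ref{HJ}), and using $f(y)-f(\bar y\pm\alpha)=a_\pm(U-Z_\pm)_x$, we find $\cL_\pm(U-Z_\pm)\le g$. By (\ref{U0}) and (\ref{corrector}), Lemma \ref{lem:local}(ii) applies to $U-Z_\pm-\Psi$. Taking the better sign, and recalling that $\kappa\alpha^2\tau/4=\alpha\ell$, we obtain
\begin{align}
U(x_0,\tau)\le-\frac{\alpha\ell}2-\alpha D+C\tau^2(\tau^2+D).
\label{Uup}
\end{align}
Now $\alpha=\theta\tau$ and $\alpha\ell=\kappa\theta^2\tau^3/4$, so the error terms in (\ref{Ulow}) and (\ref{Uup}) are absorbed for small $\tau$. This leaves $Y(x_0,\tau)\ge\ell/4$. By (\ref{mean}) and the Cauchy--Schwarz inequality,
\begin{align}
\Var\mu_{x_0,\tau}\ge\frac{\ell^2}{16}=c\,\tau^4.
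\label{varlow}
\end{align}

\emph{Step 4: the second variation.}
Let $0<\delta<d/3$. Choose $v\in V$ with $0\le v\le1$, equal to $1$ on $I_\delta$ and supported in $I_{2\delta}$. Write $P=P_v$ and $\Gamma=\tau^4/\nu$, so that $\Gamma\ge\tau$. In this step the constants do not depend on $\delta$, but $\tau$ is taken small in terms of $\delta$.

By (\ref{Pbound}), $P\le C\Gamma$ on $[0,1]\times[0,\tau]$. By Lemma \ref{lem:local}(i), the measure $\mu_{x,\tau}$ gives mass at most $Ce^{-\delta/\tau}$ to $\{|s-x|\ge\delta\}$. The function $\hat v$ has slope $1$ on $I_\delta$ and is constant on each side of $I_{2\delta}$. So (\ref{var}) and (\ref{varlow}) give
\[
P(x_0,\tau)\ge c_1\Gamma,\qquad P(x,\tau)\le\frac C\nu e^{-\delta/\tau}\le\delta\Gamma\quad\text{for }x\notin I_{3\delta}.
\]
Lemma \ref{lem:omega} now shows that $|\Omega_2|\le C\delta\Gamma$ and $|\Omega|\le C\Gamma$ everywhere, and that $|\Omega(x,\tau)|\le C\delta\Gamma$ outside $I_{3\delta}$.

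On $Q$ we have $f''(y)\eta^2\ge\kappa\zeta_v^2/4$ by (\ref{etazeta}), and hence $\cL(\Omega_1+\kappa P/4)\le0$. Lemma \ref{lem:local}(ii) yields
\[
\Omega_1(x_0,\tau)\le-\frac{\kappa c_1}4\Gamma+Ce^{-d/\tau}\Gamma.
\]
Separating the atom of $dh$ at $x_0$ in (\ref{parts}), we conclude that
\[
|H\omega(\tau)|\ge\Big(\frac{\kappa c_1}4\,|h(x_0^+)-h(x_0^-)|-C\delta-C\,|dh|\big(I_{3\delta}\setminus\{x_0\}\big)\Big)\Gamma.
\]
The last two terms in parentheses tend to zero with $\delta$. We fix $\delta$ so that the expression in parentheses is positive, and then choose $\tau_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:non}]
By (\ref{lip}), $G$ has a Lipschitz constant $L$ on the ball $\|u-u_*\|_V\le2$ that is valid for all $\nu$ and all $t_N\le1$. Choose $\eps'\in(0,1]$ with $\eps'(2+M^2(1+L)^2)\le\eps$. Let $v$, $c$ and $\tau_0$ be given by Proposition \ref{prop:lower} for $\eps'$, and take
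\[
K>\max\Big\{M^2,\ \frac{(1+M^2L^2)\|v\|_V^2}{c\,\eps'}\Big\}.
\]
The hypotheses of the theorem then imply $\nu\le t_N^3$. The proposition, with $\tau=t_N$, supplies $u$ within $\eps'$ of $u_*$ at which (\ref{criterion}) holds with $\eps'$. Lemma \ref{lem:two} gives two global minimizers, with
\[
|z-G(u_*)|\le(1+L)\eps'\le\eps,\qquad
\|u_0-u_*\|_V\le\eps'+\frac{\eps'}2\big(1+M^2(1+L)^2\big)\le\eps.\qedhere
\]
\end{proof}

\section{The case of a smooth weight}
We finish with the proof of Theorem \ref{thm:smooth}. Here $f''=1$ and $r=0$, so $\eta=\zeta_v$ and $\Omega=-P_v$. Since $h$ vanishes at the endpoints, (\ref{parts}) becomes
\begin{align}
H\omega(t)=\int_0^1h'(x)P_v(x,t)\,dx.
\label{smooth}
\end{align}
Let $k(x,s,t)$ be the Neumann kernel of $\phi_t+\beta\phi_x=\nu\phi_{xx}$. The Cole--Hopf transformation \cite{H50} gives $y=-2\nu\phi_x/\phi$, where $\phi(\cdot,0)=e^{-\hat u/2\nu}$. The quotient of any other solution of this Neumann problem by $\phi$ is annihilated by $\cL$. Consequently
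\begin{align}
d\mu_{x,t}(s)=\frac{k(x,s,t)\,e^{-\hat u(s)/2\nu}}{\phi(x,t)}\,ds.
\label{gibbs}
\end{align}

\begin{proof}[Proof of (i)]
Extend $u$ and $v$ to odd $2$-periodic functions. By the method of images, $2\nu P_v(x,t)$ is the variance of $\hat v$ under the probability measure $\tilde\mu_x$ on $\mathbb R$ whose density is proportional to
\[
\exp\Big(-\frac{(x-s)^2}{4\nu t}-\frac{\hat u(s)}{2\nu}\Big).
\]
Let $g(s)=\int_0^sv^2$. The Cauchy--Schwarz inequality gives
\[
|\hat v(s)-\hat v(s')|^2\le(g(s)-g(s'))(s-s').
\]
So the variance of $\hat v$ is at most the covariance of $g(s)$ and $s$, which equals $2\nu t\,\partial_x\int g\,d\tilde\mu_x$. Integrating over a period, and using $g(s+2)=g(s)+2\|v\|_2^2$, we obtain
\[
\int_0^1P_v(x,t)\,dx\le t\|v\|_2^2.
\]
By (\ref{smooth}), $|H\omega(t)|\le\pi t\|v\|_V^2$. We conclude as in the proof of Theorem \ref{thm:unique}.
\end{proof}

\begin{proof}[Proof of (ii)]
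Replacing $y(x,t)$ by $-y(1-x,t)$ if necessary, assume $\beta>0$. Put $\tau=t_N$ and $\lambda=\beta/2\nu$. The substitution $\phi=e^{\lambda x-\nu\lambda^2t}\psi$ leads to the heat equation with $\psi_x+\lambda\psi=0$ at both endpoints. Its eigenfunctions are $e^{-\lambda x}$ and $\sqrt2\cos(n\pi x+\theta_n)$ for $n\ge1$, where $\tan\theta_n=\lambda/n\pi$. The eigenfunction expansion gives
\begin{align}
\Big|k(x,s,\tau)-\frac{2\lambda e^{-2\lambda s}}{1-e^{-2\lambda}}\Big|
\le2e^{\lambda(x-s)-\nu\lambda^2\tau}\sum_{n\ge1}e^{-\nu n^2\pi^2\tau}
\le\frac{e^{-\beta^2\tau/8\nu}}{\sqrt{\nu\tau}}
\label{kernel}
\end{align}
for $x\le\beta\tau/4$.

Choose a smooth function $\Theta$ on $[0,\infty)$ that equals $2\beta s$ near $0$ and for $s\ge1$, and whose minimum value $-1$ is attained exactly on $E=[\frac15,\frac25]\cup[\frac35,\frac45]$. For a small $\delta>0$, independent of $\nu$, let
\[
u(s)=\Theta'(s/\delta)-2\beta.
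\]
Then $u\in V$, $\hat u(s)+2\beta s=\delta\Theta(s/\delta)$, and $|\hat u|\le C_1\delta$ with $C_1$ independent of $\delta$. Choose $v\in V$ nonnegative, supported in $(2\delta/5,3\delta/5)$, and with integral $1$.

Consider (\ref{gibbs}) for $x\le\beta\tau/4$. The main term in (\ref{kernel}) contributes to the numerator a multiple of $e^{-\delta\Theta(s/\delta)/2\nu}$, with total mass at least $2\delta/5$. The error contributes mass at most
\[
(\nu\tau)^{-1/2}\exp\big((4C_1\delta-\beta^2\tau)/8\nu\big),
\]
which tends to zero with $\nu$ if $\delta$ is small. Hence $\mu_{x,\tau}$ converges in total variation to the uniform distribution on $\delta E$. Since $\hat v$ equals $0$ on one half of this set and $1$ on the other,
\begin{align}
2\nu P_v(x,\tau)\to\frac14\qquad\text{uniformly for }0\le x\le\beta\tau/4.
\label{left}
\end{align}

Next let $x\ge1/2$. The function $e^{3\nu\lambda^2t}\cosh\lambda(1-x)$ is a supersolution of the Neumann problem for $\phi$. Since $\beta\tau\le1/4$, it follows that
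\[
\int_0^\delta k(x,s,\tau)\,ds\le\frac{e^{3\nu\lambda^2\tau}\cosh(\lambda/2)}{\cosh\lambda(1-\delta)}\le2e^{-\lambda(1/8-\delta)}.
\]
As $0\le\hat v\le1$, with $\hat v=1$ outside $[0,\delta]$, we obtain
\begin{align}
2\nu P_v(x,\tau)\le\mu_{x,\tau}([0,\delta])\le2e^{C_1\delta/\nu-\lambda(1/8-\delta)}\to0
\label{right}
\end{align}
uniformly for $x\ge1/2$, again provided $\delta$ is small. We fix such a $\delta$.

Both $h'$ and $P_v$ are nonnegative on $[0,1/2]$. So (\ref{smooth}), (\ref{left}) and (\ref{right}) give
\[
\liminf_{\nu\to0}\,2\nu H\omega(\tau)\ge\frac14\sin\frac{\pi\beta\tau}4>0.
\]
The functions $u$ and $v$ do not depend on $\nu$, and $|G(u)|$ and the Lipschitz constant of $G$ on the unit ball about $u$ are bounded uniformly in $\nu$. Thus, for $K$ large, the inequalities $K\nu\le\sigma^2\le1$ imply (\ref{criterion}) with $\eps=1$. Lemma \ref{lem:two} then supplies a prior mean and data, bounded independently of $\nu$ and $\sigma$, for which $J$ has two global minimizers.
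\end{proof}

\begin{thebibliography}{99}

\bibitem{AAR10} A.~Apte, D.~Auroux and M.~Ramaswamy, Variational data assimilation for discrete Burgers equation, \emph{Electron. J. Differ. Equ. Conf.} 19 (2010), 15--30.

\bibitem{BLN79} C.~Bardos, A.~Y.~le Roux and J.-C.~N\'ed\'elec, First order quasilinear equations with boundary conditions, \emph{Comm. Partial Differential Equations} 4 (1979), 1017--1034.

\bibitem{BP02} C.~Bardos and O.~Pironneau, A formalism for the differentiation of conservation laws, \emph{C. R. Acad. Sci. Paris, Ser. I} 335 (2002), 839--845.

\bibitem{CH20} C.~Christof and D.~Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems, arXiv:2007.08250.

\bibitem{C12} G.~Cox, Large-time uniqueness in a data assimilation problem for Burgers' equation, arXiv:1207.4782.

\bibitem{C13} G.~Cox, (Non)uniqueness of critical points in variational data assimilation, arXiv:1310.0707.

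\bibitem{DE17} T.~D.~Drivas and G.~L.~Eyink, A Lagrangian fluctuation--dissipation relation for scalar turbulence, Parts I and II, \emph{J. Fluid Mech.} 829 (2017).

\bibitem{E10} L.~C.~Evans, Adjoint and compensated compactness methods for Hamilton--Jacobi PDE, \emph{Arch. Ration. Mech. Anal.} 197 (2010), 1053--1088.

\bibitem{ED15} G.~L.~Eyink and T.~D.~Drivas, Spontaneous stochasticity and anomalous dissipation for Burgers equation, \emph{J. Stat. Phys.} 158 (2015), 386--432.

\bibitem{H50} E.~Hopf, The partial differential equation $u_t+uu_x=\mu u_{xx}$, \emph{Comm. Pure Appl. Math.} 3 (1950), 201--230.

\bibitem{K61} V.~Klee, Convexity of Chebyshev sets, \emph{Math. Ann.} 142 (1961), 292--304.

\bibitem{P20} D.~Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, arXiv:2002.04485.

\bibitem{U02} S.~Ulbrich, A sensitivity and adjoint calculus for discontinuous solutions of hyperbolic conservation laws with source terms, \emph{SIAM J. Control Optim.} 41 (2002), 740--797.

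\bibitem{W93} L.~W.~White, A study of uniqueness for the initialization problem for Burgers' equation, \emph{J. Math. Anal. Appl.} 172 (1993), 412--431.

\end{thebibliography}

\end{document}
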